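# The Trajectory Length Needed to Learn Mixtures of Markov Chains and MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Kausik, Tan and Tewari learn a mixture of $K$ Markov chains or MDPs by clustering trajectories of length $\tilde O(K^{3/2}t_{mix}/(\alpha^3\Delta^6))$. They assume that any two models differ by $\Delta$ at some state-action pair of stationary mass at least $\alpha$. We ask how far this length can be reduced when only the models are wanted and polynomially many trajectories are available. The limit is $T^*=(t_{mix}+\Delta^{-2})/\alpha$. Every method needs super-polynomially many trajectories of length $o(T^*)$. Conversely, for $\alpha\lesssim 1/\log^2K$, length $O(T^*)$ suffices, with no logarithmic factor, unless $t_{mix}$ and $\Delta^{-2}$ are within a $\mathrm{polylog}(K)$ factor of each other. At this length almost every trajectory can be impossible to label, even with the models known.

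## 1 Introduction

A mixture of Markov chains or MDPs poses two problems: finding the label of each trajectory, and finding the models. Kausik, Tan and Tewari (2023) solve the second by way of the first. Extra trajectories cannot reveal the label of an uninformative one, but they can help in estimating the models. It is therefore unclear how much of their length requirement comes from the problem and how much from the method.

Three lines of work bear on this. The first concerns labels. Miles and Webber (2024) and Lee et al. (2026) prove lower bounds on misclassification, and Lee et al. give an algorithm with near-optimal error. These bounds do not constrain a learner that never assigns labels. Indeed, Gupta et al. (2016) and Spaeh and Tsourakakis (2023) recover models from trails of three states under rank conditions.

The second line finds that, for separated mixtures, learning from polynomially many samples is no easier than labelling. Regev and Vijayaraghavan (2017) show that spherical Gaussians need separation $\Omega(\sqrt{\log K})$. Closest to our question, Chen et al. (2024) show that latent MDPs separated by $\Delta$ in total variation need horizon $\Omega(\Delta^{-2}\log K)$.

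The third line, population recovery, points the other way. A distribution on $K$ binary strings can be learned from polynomially many samples whose bits are independently erased or flipped at a known constant rate (Moitra and Saks, 2013; De, Saks and Tang, 2016, building on Lovett and Zhang, 2015). A trajectory resembles such a sample, since it misses some states and gives noisy estimates at others. However, the parameters here are continuous, and which states are missed depends on both the label and the noise.

We address the following question.

*Under the assumptions of Kausik, Tan and Tewari, what is the shortest length at which polynomially many trajectories determine the models?*

### 1.1 Summary of Contributions

Let $T^*=(t_{mix}+\Delta^{-2})/\alpha$.

**Theorem (Informal).** *Suppose all parameters are polynomially bounded in $K$ and $\alpha\lesssim1/\log^2K$. Polynomially many trajectories of length $o(T^*)$ do not suffice. Polynomially many of length $O(T^*)$ do, provided $t_{mix}\Delta^2$ lies outside the window $(1/\log K,\ \log^2K)$.*

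- The lower bounds are quantitative. Falling short of $t_{mix}/\alpha$ by a large factor $\rho$ costs $K^{\Omega(\log\rho)}$ trajectories. Falling short of $1/(\alpha\Delta^2)$ by that factor costs $K^{\Omega(\rho/\log\rho)}$. Theorems 2 and 3 give the ranges of $\rho$.
- The upper bound covers arbitrary stationary policies, arbitrary starting distributions and irreversible chains. The factor $\log K$ that is necessary under total variation separation disappears under Euclidean separation.
- At any length $O(T^*)$, there are mixtures on which the best classifier is right with probability $K^{-\Omega(1)}$. So the optimal length cannot be reached by first recovering the labels.

Inside the window, our bounds differ by a factor of at most $O(\log K)$. Our estimator is not computationally efficient, and it uses more trajectories than that of Kausik, Tan and Tewari.

## 2 Background and Problem Setup

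There are $S$ states and $A$ actions, and $z=(s,a)$ denotes a state-action pair. Component $k$ has a weight $f_k$, a kernel $P_k(s'\mid z)$, a policy $\pi_k$ and a starting distribution. It induces the chain $M_k(z,z')=P_k(s'\mid z)\pi_k(a'\mid s')$. We observe $N$ independent unlabelled trajectories $Z_1,\dots,Z_T$. Markov chains are the case $A=1$.

The assumptions are those of Kausik, Tan and Tewari, with $t=t_{mix}$.

**Assumption 1 (Mixing).** Each $M_k$ has a stationary distribution $d_k$ with $\|M_k^t(z,\cdot)-d_k\|_{TV}\le1/4$ for all $z$.

**Assumption 2 (Model Separation).** For all $j\ne k$ there is a pair $z$, called a *witness*, with $d_j(z),d_k(z)\ge\alpha$ and $\|P_j(\cdot\mid z)-P_k(\cdot\mid z)\|_2\ge\Delta$.

Let $\mathfrak M$ be the class of such mixtures with at most $K$ components, each of weight at least $f$. Throughout, $K\ge2$ and $t\ge4$ are integers, $f\le1/(2K)$ and $0<2\epsilon<\Delta\le1/2$. We write $r=\lceil\log_2K\rceil$.

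An estimator, which may know these parameters, outputs a list of kernels. It *succeeds* if the list can be matched bijectively with the components so that
$$\|\hat P_k(\cdot\mid z)-P_k(\cdot\mid z)\|_2\le\epsilon\quad\text{whenever }d_k(z)\ge\alpha .$$
It *learns* $\mathfrak M$ if it succeeds with probability at least $2/3$ on every member.

## 3 Algorithm and Hard Instances

### 3.1 Setup and Notation

The letters $c,C$ denote absolute constants that may change between occurrences. A *segment* of length $L$ is a path $Z_1,\dots,Z_{L+1}$ with $Z_1\sim d_k$. We write $\#D$ for the number of $i\le L$ with $Z_i\in D$. Assumption 1 gives the standard bound
$$\|M_k^n(z,\cdot)-d_k\|_{TV}\le2^{-\lfloor n/t\rfloor}.\tag{1}$$
The Chernoff bound of Chung et al. (2012, Theorem 3.1), applied on the support of $d_k$, gives
$$\begin{aligned}\mathbb P(\#D\le La/2)&\le Ce^{-cLa/t}&&\text{if }d_k(D)\ge a,\\ \mathbb P(\#D\ge La/2)&\le Ce^{-cLa/t}&&\text{if }d_k(D)\le a/4.\end{aligned}\tag{2}$$

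### 3.2 The Estimator

We use the minimum distance estimator of Yatracos (1985), with a length $T_+$ and an accuracy $\eta$ set later.

1. Truncate every trajectory to length $T_+$.
2. Fix a finite set $\mathcal N\subset\mathfrak M$ whose trajectory laws form an $\eta/4$-net of those of $\mathfrak M$ in total variation.
3. Return the member of $\mathcal N$ with the smallest maximum discrepancy from the empirical law on the sets $\{\omega:\mathbb P(\omega)>\mathbb P'(\omega)\}$, where $\mathbb P,\mathbb P'$ range over the laws in the net.

If $N\ge C\eta^{-2}\log(|\mathcal N|/\delta)$, the returned law is within $\eta$ of the true law with probability $1-\delta$ (Devroye and Lugosi, 2001, Chapters 6–7). Our task is to show that close laws have close models.

### 3.3 Two Families of Chains

Both families have one action and start from stationarity. Unused states and actions can be added by copying existing rows.

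**Slow chains.** Let $\theta\in\{\pm1\}^m$ and $2m\alpha\le1$. The states are $0$ and $(i,\pm1)$ for $i\in[m]$. Call $\{(i,\pm1)\}$ *room* $i$. Let $d(i,\pm1)=\alpha$, with the remaining mass at $0$.

At each step, with probability $2/t$, the state is redrawn from $d$. Otherwise $0$ stays fixed and $(i,y)$ moves to $(i,\theta_iy)$.

The law $d$ is stationary, and Assumption 1 holds because $(1-2/t)^t<1/4$. If $\theta_i\neq\theta_i'$, the rows in room $i$ differ by $\sqrt2(1-2/t)\ge\Delta$.

**Fast chains.** Let $\theta\in\Theta_q=\{\frac14,\frac14+\Delta,\dots,\frac14+q\Delta\}^m$, where $q\Delta\le1/2$ and $16m\alpha\le1$. Put $\theta_0=1/2$. Let $\lambda_i=4\alpha$ for $i\in[m]$, and $\lambda_0=1-4m\alpha\ge3/4$.

The states are $(i,y)\in\{0,\dots,m\}\times\{0,1\}$. From $(i,y)$, draw $i'\sim\lambda$ and $y'\sim\mathrm{Ber}(\theta_i)$ independently and move to $(i',y')$.

The chain mixes exactly in two steps, and each state with $i\ge1$ has stationary mass at least $\alpha$. If $\theta_i\ne\theta_i'$, the rows at $(i,y)$ differ by at least $\sqrt2\|\lambda\|_2\Delta\ge\Delta$.

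In either family, any set of distinct parameters thus satisfies Assumptions 1 and 2.

## 4 Analysis

**Theorem 1 (End-to-End Threshold).** *Let $K\to\infty$, with $S,A,t,1/\alpha,1/f,1/\epsilon\le K^{O(1)}$, $S\ge2r+3$ and $\alpha\le1/(16r^2)$.*

1. *If $T=o(T^*)$, then learning $\mathfrak M$ requires $N=K^{\omega(1)}$.*
2. *If $t\Delta^2\le1/r$ or $t\Delta^2\ge r^2$, then $\mathfrak M$ can be learned with $T=O(T^*)$ and $N=K^{O(1)}$. Otherwise it can be learned with $T=O(rT^*)$ and $N=K^{O(1)}$.*

*Proof.* Part 2 follows from Theorem 4, since its term $tr\Lambda$ is $O(tr^2)=O(t/\alpha)$.

For part 1, every subsequence has a further subsequence on which either $\alpha T/t\to0$, or both $\Delta\to0$ and $\alpha\Delta^2T\to0$. Theorem 2 handles the first case. Theorem 3, with $q\to\infty$, handles the second. ∎

### 4.1 Techniques and Proofs

The lower bounds adapt two familiar devices: parity, and moment matching (see, for example, Rabani et al., 2014). Most of the work lies in showing that they are tight.

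For this we prove that the trajectory laws of the components are linearly independent, with polynomial conditioning. A likelihood filter, an idea taken from Lovett and Zhang (2015), first removes the components far from a chosen one. Each remaining component differs substantially from the chosen one at $O(r)$ witnesses. We then extract independent Poisson data at the witnesses, by one construction for fast mixing and another for slow mixing.

These data still have constant noise at each witness. Signed statistics can reduce the error at a witness to $16^{-\ell}$, at the price of magnitude $e^{C4^\ell}$. Only $O(r8^{-\ell})$ witnesses need level $\ell$ at once, so the total price is $e^{O(r)}=K^{O(1)}$.

This expansion is a sparse grid in the sense of Smolyak (1963). Its first level plays the role of the Möbius inversion of De, Saks and Tang (2016). Avoiding a union bound through shrinking levels also recalls Buhrman et al. (2007).

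### 4.2 Lower Bounds

In Theorems 2, 3 and 6, assume $\alpha\le1/(16r)$ and $S\ge2r+3$.

**Theorem 2 (Mixing Lower Bound).** *Learning $\mathfrak M$ requires*
$$N\ge\tfrac13\,(2\alpha+4\alpha T/t)^{-\log_2K}.$$
*In particular, if $T\le t/(\alpha\rho)$ and $\rho\le1/\alpha$, then $N\ge\frac13K^{\log_2(\rho/6)}$.*

**Theorem 3 (Separation Lower Bound).** *For every integer $q$ with*
$$2\le q\le\min\Big\{\frac1{24\alpha\Delta^2T},\ \frac1{2\Delta},\ K-1\Big\},$$
*learning $\mathfrak M$ requires $N\ge\frac13K^{q/(2\log_2(q+1))}$.*

When $q=K-1$ is allowed, this bound is exponential in $K$, although the hard chains mix in two steps.

### 4.3 Model Estimation

**Theorem 4 (Model Estimation Guarantee).** *Let $\Lambda=\log_2(1/(f\alpha\epsilon))$. The estimator of Section 3.2 succeeds on every member of $\mathfrak M$ with probability at least $1-\delta$ if*
$$T\ge T_+:=\Big\lceil\frac C\alpha\min\{\Delta^{-2}+tr,\ t+r^2\Delta^{-2}\}+Ctr\Lambda\Big\rceil$$
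*and*
$$N\ge\frac{K^CS^2A}{f^2\alpha^4\epsilon^4}\log\frac t{f\alpha\epsilon\delta}.$$

The proof rests on the next result. A *design* is a list of segment lengths. Given a design, $R_k$ denotes the law of independent segments of those lengths from component $k$.

**Theorem 5 (Robust Independence).** *There are two designs, depending only on $K,t,\alpha,\Delta$:*

- *(a) two segments, of total length at most $C(\Delta^{-2}+tr)/\alpha$;*
- *(b) at most $Cr$ segments, of total length at most $C(t+r^2\Delta^{-2})/\alpha$.*

*For either design, any family of at most $K$ components satisfying Assumptions 1 and 2, and any real coefficients $g_k$,*
$$\Big\|\sum_kg_kR_k\Big\|_1\ge K^{-C}\max_k|g_k|.$$

**Remark 1. Why does the norm in Assumption 2 matter?** For probability vectors $P,P'$, we have $\sum(\sqrt P+\sqrt{P'})^2\le4$, and hence
$$\|P-P'\|_2\le2\max_{s'}\big|\sqrt{P(s')}-\sqrt{P'(s')}\big|.\tag{3}$$
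So Euclidean separation is always visible in a single transition. Total variation separation can be spread thinly over many transitions, which is why Theorem 4 does not conflict with Chen et al. (2024).

### 4.4 Classification

**Theorem 6 (Classification Lower Bound).** *Let $T\le\rho T^*$ with $\rho\ge1$. There is a mixture in $\mathfrak M$ on which every classifier, even one that knows the mixture, labels a trajectory correctly with probability at most $K^{-e^{-C\rho}}$.*

## 5 Discussion

For learning the models, the length $K^{3/2}t_{mix}/(\alpha^3\Delta^6)$ can be replaced by $(t_{mix}+\Delta^{-2})/\alpha$ in the range of Theorem 1, and by nothing of smaller order. The dependence on $K$ disappears, and the costs of mixing and separation add rather than multiply.

### 5.1 Future Work

**The window:** Design (a) needs every relevant witness to be visited many times with high probability. Design (b) needs each recorded estimate to be accurate with high probability. Neither holds at length $O(T^*)$ when $t\approx\Delta^{-2}$, and we do not know whether that length suffices there.

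**Computation:** It remains open whether the length in Theorem 4 can be attained in polynomial time.

**Below the threshold:** We have not shown that the exponents in Theorems 2 and 3 are optimal.

## A Proofs of Theorems 2 and 3

In either family of Section 3.3, a successful output determines the set of parameters present, because $2\epsilon<\Delta$. Suppose two mixtures have different parameter sets and trajectory laws at total variation distance $v$. A learner distinguishes them with probability $2/3$, so
$$Nv\ge1/3.\tag{4}$$

### A.1 Proof of Theorem 2

Take slow chains with $m=\lfloor\log_2K\rfloor+1$. Compare the uniform mixtures on $\{\prod_i\theta_i=1\}$ and $\{\prod_i\theta_i=-1\}$. Each has $2^{m-1}\le K$ components.

The probability of a path that avoids room $i$ does not depend on $\theta_i$. Flipping $\theta_i$ exchanges the two mixtures, so they give that path the same probability. Thus $v$ is at most the probability of entering all $m$ rooms.

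This requires $m$ distinct draws from $d$, one landing in each room. The initial draw lands in a given room with probability $2\alpha$. Each later step independently produces a draw in that room with probability $4\alpha/t$. A union bound over the times of the draws gives
$$v\le\min\{1,\,2\alpha+4\alpha T/t\}^m.$$
Now use (4) and $m\ge\log_2K$. ∎

### A.2 Proof of Theorem 3

Take fast chains with $m=\lfloor\log_{q+1}K\rfloor$, so that $3\le|\Theta_q|\le K$. Let $\sigma$ put mass $(-1)^j\binom qj2^{-q}$ at $\frac14+j\Delta$, for $0\le j\le q$.

The positive and negative parts $\sigma^\pm$ of $\sigma^{\otimes m}$ each have mass $1/2$. Let $\theta^\pm$ be a heaviest atom of $\sigma^\pm$. Consider the mixing distributions
$$\sigma^\pm+\tfrac12\,\mathrm{Unif}\big(\Theta_q\setminus\{\theta^+,\theta^-\}\big).$$
They have different supports, their nonzero weights are at least $1/(2K)$, and their difference is $\sigma^{\otimes m}$.

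A stationary trajectory is generated from independent $I_0,\dots,I_T\sim\lambda$, with its $j$-th bit drawn from $\mathrm{Ber}(\theta_{I_{j-1}})$. Reveal $I_0$, and let $n_i$ be the number of $j<T$ with $I_j=i$. Conditioning on the $I_j$ gives
$$2v\le\mathbb E\prod_{i=1}^m\Big\|\int\mathrm{Ber}(p)^{\otimes n_i}\,\sigma(dp)\Big\|_1 .$$

Each integral is $2^{-q}$ times a $q$-th finite difference with step $\Delta$. Its norm is therefore at most
$$(\Delta/2)^q\sup_{p\in[1/4,3/4]}\big\|\partial_p^q\,\mathrm{Ber}(p)^{\otimes n_i}\big\|_1.$$

Relative to $\mathrm{Ber}(p)^{\otimes n}$, this derivative has density
$$q!\sum_{|J|=q}\ \prod_{j\in J}\frac{y_j-p}{p(1-p)}.$$
The products are orthogonal, each with second moment at most $(16/3)^q$. By Cauchy–Schwarz, the $i$-th factor in the bound on $2v$ is at most $\big(q!\,(n_i)_q\,(4\Delta^2/3)^q\big)^{1/2}$, where $(n)_q$ is the falling factorial.

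The multinomial counts satisfy $\mathbb E\prod_i(n_i)_q=(T)_{mq}(4\alpha)^{mq}$. Jensen's inequality now gives
$$2v\le\big(\tfrac{16}3q\alpha\Delta^2T\big)^{mq/2}\le2^{-mq}.$$
Finally use (4) and $m\ge\frac12\log_{q+1}K$. ∎

## B Proof of Theorem 4

We use Theorem 5, which is proved in Appendix C. Take the design with the smaller length bound, and let $\gamma=K^{-C}$ be the constant in its conclusion. Set $\eta=\gamma^2f\alpha^2\epsilon^2/200$.

**The net.** Moving each defining probability vector of a mixture by $\zeta$ in $\ell_1$ moves its trajectory law by at most $CT_+\zeta$. These vectors have at most $4KS^2A$ entries in total. So we can take $\log|\mathcal N|\le CKS^2A\log(T_+/\eta)$. With the stated $N$, the fitted and true laws are within $\eta$ with probability $1-\delta$. Assume this event.

**Independent pieces.** From one trajectory, cut two copies $\omega,\omega'$ of the design and two further single transitions. There are $n\le Cr$ pieces. Precede each by a gap of $t\lceil\log_2(n/\eta)\rceil$ steps. Everything fits in length $T_+$.

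By (1) and successive coupling, under any component satisfying Assumption 1 the pieces are jointly within $\eta$ of independent stationary pieces. Replacing them by such pieces gives idealized true and fitted laws that are within $3\eta$ of each other.

**Isolating a component.** Fix a true component $j$. By Theorem 5, the functional $\sum_kg_kR_k\mapsto g_j$ has norm at most $1/\gamma$. By Hahn–Banach, there is a function $\phi$ with $|\phi|\le1/\gamma$ and $\mathbb E_{R_k}\phi=\mathbb 1_{k=j}$ for all true components $k$.

Encode a transition $(z,s')$ by concatenating the indicator vectors of $(z,s')$ and of $z$. Let $U,U'$ encode the two single transitions. Their mean under component $k$ is
$$u_k=\big(d_k(z)P_k(s'\mid z)\big)_{z,s'}\oplus\big(d_k(z)\big)_z .$$

Following the double estimators of Kausik, Tan and Tewari, consider
$$X=\phi(\omega)\phi(\omega'),\qquad X'=X\,\langle U-u_j,\,U'-u_j\rangle .$$
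Both are bounded by $4/\gamma^2$. Under the idealized true law, their means are $f_j$ and $0$.

Let $b_l$ be the mean of $\phi$ under fitted component $l$. Comparing means under the two idealized laws gives
$$\sum_l\hat f_lb_l^2\ge f-\frac{24\eta}{\gamma^2}\ge\frac f2,\qquad\sum_l\hat f_lb_l^2\|\hat u_l-u_j\|_2^2\le\frac{24\eta}{\gamma^2}.$$
So some $l$ has $\|\hat u_l-u_j\|_2\le\alpha\epsilon/2$. At each $z$,
$$d_j(\hat P_l-P_j)=(\hat d_l\hat P_l-d_jP_j)+(d_j-\hat d_l)\hat P_l.$$
Hence $\|\hat P_l(\cdot\mid z)-P_j(\cdot\mid z)\|_2\le\epsilon$ whenever $d_j(z)\ge\alpha$.

By Assumption 2 and $2\epsilon<\Delta$, the map $j\mapsto l$ is injective. The fitted mixture also lies in $\mathfrak M$, so the same argument gives an injection in the other direction. Thus $j\mapsto l$ is a bijection. ∎

## C Proof of Theorem 5

### C.1 Proof of the theorem

We need two lemmas, proved in C.4 and C.5.

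**Lemma 1.** *For at most $K$ labels $k$ and finitely many sites $i$, let $\nu_{k,i}$ be probability measures, and let $w_{k,i}$ be probability vectors on a countable set $\mathcal Y_i$. Suppose that:*

1. *For $j\ne k$, there is a site $i$ where $w_{j,i}$ and $w_{k,i}$ have disjoint supports.*
2. *There are $\ell_1(\mathcal Y_i)$-valued statistics $\psi_i^\ell$, $\ell\ge0$, with $\|\psi_i^\ell\|_1\le e^{C4^\ell}$, and $\psi_i^0$ is a constant probability vector.*
3. *Their means $w^\ell_{k,i}$ under $\nu_{k,i}$ satisfy $\|w_{k,i}^\ell-w_{k,i}\|_1\le16^{-\ell}a_{k,i}$, where $\sum_i(a_{k,i}+\sqrt{a_{k,i}})\le h$ for every $k$.*

*Then, for all real $g$ and a constant $C'$ depending only on $C$,*
$$\Big\|\sum_kg_k\bigotimes_i\nu_{k,i}\Big\|_1\ge\frac{e^{-C'h}}{4K}\|g\|_1 .$$

**Lemma 2.** *Let $u\ge0$. Let $F:\mathbb R\to\ell_1$ be even and smooth, with $F$ and its first four derivatives bounded by $C$. Suppose $F(x)=0$ whenever $\big||x|-u\big|\le1/16$. Then there are functions $\phi_\ell$, with $\phi_0=0$ and $\|\phi_\ell\|_1\le e^{C'4^\ell}$, such that for all $x\ge0$, $\ell\ge0$ and $X\sim\mathrm{Poi}(x^2)$,*
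$$\|\mathbb E\phi_\ell(X)-F(x)\|_1\le C'16^{-\ell}\min\{1,|x-u|^4\}.$$
*Here $C'$ depends only on $C$.*

Normalize so that $|g_1|=\max_k|g_k|=1$. Let $B\ge2$ be an absolute constant, chosen last, and put $\beta=e^{-Br}$. We write $C_B$ for sufficiently large constants that depend on $B$. Constants written $C$ do not depend on $B$.

Let $W$ contain one witness for each pair of components, so $|W|\le K^2$.

Let $Q_k$ be the law of the first segment, and define the overlap $\mathrm{ov}(Q,Q')=\sum_\omega\min(Q(\omega),Q'(\omega))$. The overlap is at most the sum of the two errors of any test. It is also at most $\sum\sqrt{QQ'}$, and it cannot decrease under a randomized map.

Call $k$ *far* if $\mathrm{ov}(Q_1,Q_k)\le4\beta$, and *near* otherwise. Let
$$E=\{\omega:Q_1(\omega)>Q_k(\omega)\text{ for all far }k\}.$$
Then $Q_k(E)\le4\beta$ for far $k$, while $Q_1(E)\ge1-4K\beta\ge1/2$.

**Claim.** *For each design, there is a randomized map of the remaining segments, not depending on the label, with the following property. Under each near $k$, its output is within total variation $\beta$ of a product measure $\nu_k=\bigotimes_i\nu_{k,i}$. These measures satisfy the hypotheses of Lemma 1 with $h=Cr$.*

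Given the claim, restrict the first segment to $E$, sum it out, and apply the map. None of these operations increases the $\ell_1$ norm, so
$$\Big\|\sum_kg_kR_k\Big\|_1\ge\Big\|\sum_{k\text{ near}}g_kQ_k(E)\nu_k\Big\|_1-4K\beta\ge\frac{e^{-Cr}}{8K}-4Ke^{-Br}.$$
Taking $B$ large proves the theorem. ∎

We now prove the claim for each design. Fix a smooth even function $b:\mathbb R\to[0,1]$, supported in $[-3/4,3/4]$, with $\sum_{y\in\mathbb Z}b(x-y)=1$. In particular, $b=1$ on $[-1/4,1/4]$.

We generate segments from *stacks*. Each pair $z$ has its own independent sequence of i.i.d. draws from $P_k(\cdot\mid z)$, and the $n$-th visit to $z$ uses the $n$-th draw as its next state.

### C.2 Proof of the claim for design (a)

Both segments have length $L=\lceil C_B(\Delta^{-2}+tr)/\alpha\rceil$. Let $W_1=\{z\in W:d_1(z)\ge\alpha/4\}$.

**Visits.** For near $k$ and $z\in W$:

- if $d_k(z)\ge\alpha$, then $z\in W_1$;
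- if $z\in W_1$, then $d_k(z)\ge\alpha/16$.

Otherwise (2), with $a=\alpha$ or $a=\alpha/4$, gives a test between $1$ and $k$ with both errors at most $\beta$. In particular, the witness of any two near components lies in $W_1$.

**Poisson counts.** Given $\mu\le2B/\Delta^2$, draw independent $n_z\sim\mathrm{Poi}(\mu)$ for $z\in W_1$. Count the next states following the first $n_z$ visits to $z$, and output zeros if some $z$ has too few visits.

For near $k$, (2) and the bound $\mathbb P(n_z>y)\le e^{2\mu-y}$ show that
$$n_z\le L\alpha/32\le\#\{z\}\quad\text{for all }z\in W_1,$$
except with probability $\beta$. On this event, the output equals the counts among the first $n_z$ entries of the stacks. Those counts are, unconditionally, independent $\mathrm{Poi}(\mu P_k(s'\mid z))$ variables.

The sites are the transitions $i=(z,s')$ with $z\in W_1$. Put $x_{k,i}=2\sqrt{P_k(s'\mid z)}/\Delta$. Taking $\mu=2B/\Delta^2$ shows that, for near $k$,
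$$4\beta<\mathrm{ov}(Q_1,Q_k)\le2\beta+\exp\Big(-\frac B4\sum_i(x_{k,i}-x_{1,i})^2\Big).$$
Hence
$$\sum_i(x_{k,i}-x_{1,i})^2\le4r.\tag{5}$$

The map in the claim applies this procedure to the second segment with $\mu=4/\Delta^2$. Thus $\nu_{k,i}=\mathrm{Poi}(x_{k,i}^2)$. By (3), any two near components have $|x_{j,i}-x_{k,i}|\ge1$ at some site.

**Applying the lemmas.** At site $i$, put $u=x_{1,i}$ and define the probability vector
$$\chi(x)=\Big(b\big(4\sqrt{1+x^2}-4\sqrt{1+u^2}-y\big)\Big)_{y\in\mathbb Z}.$$
Set $w_{k,i}=\chi(x_{k,i})$.

If $x,x'\ge0$ differ by at least $1$, the arguments of $b$ differ by at least $4(\sqrt2-1)>3/2$. So $\chi(x)$ and $\chi(x')$ have disjoint supports. This is condition 1 of Lemma 1.

The function $\sqrt{1+x^2}$ is even and 1-Lipschitz, with bounded higher derivatives. Hence $F=\chi-\delta_0$ satisfies Lemma 2 with a constant independent of $u$. Taking $\psi_i^\ell=\delta_0+\phi_\ell$ gives conditions 2 and 3, with $a_{k,i}=C\min\{1,|x_{k,i}-x_{1,i}|^4\}$. By (5), we can take $h=Cr$. ∎

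### C.3 Proof of the claim for design (b)

Put $n_0=\lceil C_Br/\Delta^2\rceil$ and $\tau=t+8rn_0$. The first segment has length $L_0=\lceil C_B\tau/\alpha\rceil$. It is followed by $\lceil C_Br\rceil$ segments, called *blocks*, of length $L=\lceil\tau/(\alpha r)\rceil\le2\tau/(\alpha r)$.

**Near components differ on little mass.** Let
$$D_k=\{z\in W:\|P_k(\cdot\mid z)-P_1(\cdot\mid z)\|_2>\Delta/8\}.$$
We show that
$$d_k(D_k)\le\alpha r\quad\text{for near }k.\tag{6}$$

By (3), each $z\in D_k$ satisfies
$$\sum_{z'}\sqrt{M_1(z,z')M_k(z,z')}\le\sum_{s'}\sqrt{P_1(s'\mid z)P_k(s'\mid z)}\le1-\Delta^2/512.$$
Summing out transitions from last to first gives
$$\sum_\omega\sqrt{Q_1(\omega)Q_k(\omega)}\,(1-\Delta^2/512)^{-\#D_k}\le1.$$
If $d_k(D_k)>\alpha r$, split the overlap according to whether $\#D_k\le L_0\alpha r/2$. Using (2),
$$\mathrm{ov}(Q_1,Q_k)\le Ce^{-cL_0\alpha r/t}+(1-\Delta^2/512)^{L_0\alpha r/2}\le2\beta .$$
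So $k$ is far, which proves (6).

**Each block emits at most one mark.** Process a block as follows.

1. For each $z\in W$ visited at least $n_0$ times, let $\hat P_z$ be the empirical law of its first $n_0$ next states. *Flag* $z$ if $\|\hat P_z-P_1(\cdot\mid z)\|_2>\Delta/4$.
2. Independently *select* each time $i\le L$ with probability $p=1/(8\tau)$.
3. If some selected time is a visit to a flagged pair, take the last such visit. If it is to $z$, emit the mark $\hat P_z$ at site $z$.

Under label $k$, call the block *accurate* if every defined $\hat P_z$ is within $\Delta/8$ of $P_k(\cdot\mid z)$. The empirical law of $n_0$ stack entries has expected $\ell_2$ error at most $n_0^{-1/2}\le\Delta/16$. By McDiarmid's inequality, the block is inaccurate with probability at most $\zeta=K^2e^{-n_0\Delta^2/256}$. In an accurate block, every flagged pair lies in $D_k$.

Let $q_{k,z}$ be the probability that the block is accurate and emits a mark at $z$. Clearly $\sum_zq_{k,z}\le1$. For near $k$ and $z\in W$, we show that
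$$d_k(z)\ge\alpha\ \text{ and }\ \|P_k(\cdot\mid z)-P_1(\cdot\mid z)\|_2\ge\Delta/2\quad\Longrightarrow\quad q_{k,z}\ge\frac1{32r}.\tag{7}$$

Given $Z_i=z$, (1) and (6) bound the expected number of later visits to $D_k$ by $L\alpha r+2t\le4\tau$. So with probability at least $1/2$, none of them is selected. Summing over $i$, the last selected visit to $D_k$ is at $z$ with probability at least $L\alpha p/2\ge1/(16r)$.

On this event the block is accurate and emits at $z$, with two exceptions. It may be inaccurate, which has probability at most $\zeta\le1/(64r)$. Or a visit to $z$ may be selected although $z$ has fewer than $n_0$ visits, which has probability at most $pn_0\le1/(64r)$. This proves (7).

**Applying the lemmas.** Use two independent batches, each of $\mathrm{Poi}(32r)$ blocks. Except with probability $e^{128r-C_Br}+64r\zeta\le\beta$, there are enough blocks and all those used are accurate.

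With an unlimited supply of blocks, the marks of the accurate blocks form independent Poisson processes across sites and batches. This is Poisson thinning, and it uses the fact that a block emits at most one mark. The total intensity at $z$ in each batch is $x_{k,z}^2:=32rq_{k,z}$.

At site $z$, record the number $X$ of marks in the first batch. Also record a uniformly chosen mark $Y$ from the second batch, with $Y=\perp$ if there is none. Let $\nu_{k,z}$ be the law of $(X,Y)$ in the Poisson model, and let $\mu_{k,z}$ be the law of $Y$. Define
$$F(x)=\frac{1-b(x)}{1-e^{-x^2}},\qquad w_{k,z}=\delta_\perp+F(x_{k,z})(\mu_{k,z}-\delta_\perp),$$
with $F(0)=0$.

Since $\mu_{k,z}(\perp)=e^{-x_{k,z}^2}$, the vector $w_{k,z}$ is a probability vector with mass $b(x_{k,z})$ at $\perp$. Its other atoms lie within $\Delta/8$ of $P_k(\cdot\mid z)$.

Let $z$ be the witness of near components $j$ and $k$. One of them, say $k$, satisfies the premise of (7). Then $x_{k,z}\ge1$, so $w_{k,z}(\perp)=0$. The two rows are at least $\Delta$ apart, so $w_{j,z}$ and $w_{k,z}$ have disjoint supports. This is condition 1.

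Apply Lemma 2 to the scalar function $F$ with $u=0$, and set
$$\psi_z^\ell=\delta_\perp+\phi_\ell(X)(\delta_Y-\delta_\perp).$$
As $X$ and $Y$ are independent, conditions 2 and 3 hold with $a_{k,z}=C\min\{1,x_{k,z}^4\}$. Since $\sum_zx_{k,z}^2\le32r$, we can take $h=Cr$. ∎

### C.4 Proof of Lemma 1

Put $v^0_{k,i}=w^0_{k,i}$, and $v^\ell_{k,i}=w^\ell_{k,i}-w^{\ell-1}_{k,i}$ for $\ell\ge1$. Then $\|v^0_{k,i}\|_1=1$, and
$$\|v^\ell_{k,i}\|_1\le17\cdot16^{-\ell}a_{k,i}\qquad(\ell\ge1).\tag{8}$$
For a vector of levels $\boldsymbol\ell=(\ell_i)$, let $v_k^{\boldsymbol\ell}=\bigotimes_iv_{k,i}^{\ell_i}$. We have the absolutely convergent expansion
$$w_k:=\bigotimes_iw_{k,i}=\sum_{\boldsymbol\ell}v_k^{\boldsymbol\ell}.$$

Call $\boldsymbol\ell$ *admissible* if, for every $\ell\ge1$, at most $h_\ell:=1024\,h\,8^{-\ell}$ sites have $\ell_i\ge\ell$.

**1. The inadmissible terms have a small sum.** Group them by the largest level $\ell$ whose constraint fails. Membership in a group depends only on the set $J=\{i:\ell_i\ge\ell\}$ and on the levels in $J$. So at each site outside $J$ we may sum over all levels below $\ell$. This gives $w_{k,i}^{\ell-1}$, which has norm at most $1+16^{1-\ell}a_{k,i}$.

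At a site in $J$, (8) gives $\sum_{l\ge\ell}\|v^l_{k,i}\|_1\le2\cdot16^{1-\ell}a_{k,i}$.

Write $H=16^{1-\ell}h=2^{-\ell}h_\ell/64$. Summing over $J$ of size $n>h_\ell$, the sum of the group has norm at most
$$e^{H}\sum_{n>h_\ell}\frac{(2H)^n}{n!}\le\sum_{n>h_\ell}\Big(\frac{2e^2H}n\Big)^n\le\sum_{n\ge1}\Big(\frac{2^{-\ell}}4\Big)^n\le\frac{2^{-\ell}}2 .$$
The first step uses $e^H\le e^n$ and $n!\ge(n/e)^n$. Summing over $\ell\ge1$, the admissible terms approximate $w_k$ to within $1/2$.

Let $m_{\boldsymbol\ell}=\|\sum_kg_kv_k^{\boldsymbol\ell}\|_1$. By condition 1, the $w_k$ have disjoint supports, so $\|\sum_kg_kw_k\|_1=\|g\|_1$. Therefore
$$\sum_{\boldsymbol\ell\text{ admissible}}m_{\boldsymbol\ell}\ge\tfrac12\|g\|_1.\tag{9}$$

**2. The mass is not spread over too many terms.** By (8) and subadditivity of the square root,
$$\sum_{\boldsymbol\ell}\sqrt{m_{\boldsymbol\ell}}\le\sum_k\sqrt{|g_k|}\prod_i\big(1+2\sqrt{a_{k,i}}\big)\le e^{2h}\sqrt{K\|g\|_1}.\tag{10}$$
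By (9) and (10), some admissible $\boldsymbol\ell$ has $m_{\boldsymbol\ell}\ge e^{-4h}\|g\|_1/(4K)$.

**3. Admissible terms are means of bounded statistics.** With $\psi_i^{-1}=0$, the vector $v_k^{\boldsymbol\ell}$ is the mean of $\bigotimes_i(\psi_i^{\ell_i}-\psi_i^{\ell_i-1})$ under $\bigotimes_i\nu_{k,i}$. Sites of level $0$ contribute a factor $1$ to the norm of this statistic. For the other sites,
$$\sum_{i:\ell_i\ge1}4^{\ell_i}\le\sum_{\ell\ge1}4^\ell h_\ell=1024h.$$
So the statistic has norm at most $e^{1024(C+1)h}$, and
$$m_{\boldsymbol\ell}\le e^{1024(C+1)h}\Big\|\sum_kg_k\bigotimes_i\nu_{k,i}\Big\|_1.$$
Together with step 2, this proves the lemma. ∎

### C.5 Proof of Lemma 2

The case $\ell=0$ holds because $F$ is bounded and vanishes within $1/16$ of $u$. Let $\ell\ge1$ and $\sigma=2^\ell$.

**1. A band-limited approximation.** With $\operatorname{sinc}y=(\sin y)/y$, let
$$\omega(x)=(1-\operatorname{sinc}(x-u))^2(1-\operatorname{sinc}(x+u))^2 .$$
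This function is even, has bounded derivatives, and has Fourier support in $[-4,4]$. It satisfies $\omega(x)\le C\min\{1,|x-u|^4\}$ everywhere, and $\omega(x)\ge c$ when $\big||x|-u\big|\ge1/32$. So $G=F/\omega$, extended by zero at the zeros of $\omega$, is even. It is bounded together with its first four derivatives, uniformly in $u$.

Fix an even Schwartz function $\kappa$ whose Fourier transform equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Put $\kappa_\sigma(x)=\sigma\kappa(\sigma x)$. Since $\kappa$ has integral $1$ and vanishing higher moments, Taylor's theorem gives $\|(G*\kappa_\sigma)(x)-G(x)\|_1\le C\sigma^{-4}$.

Hence $H=\omega\cdot(G*\kappa_\sigma)$ satisfies
$$\|H(x)-F(x)\|_1\le C16^{-\ell}\min\{1,|x-u|^4\}.$$
The function $H$ is even and bounded, with Fourier support in $[-3\sigma,3\sigma]$.

**2. Gaussian deconvolution.** Let $\tilde\kappa$ have Fourier transform $e^{\xi^2/4}\hat\kappa(\xi/(8\sigma))$. This transform and its derivative have $L^2$ norm at most $e^{C\sigma^2}$, so $\|\tilde\kappa\|_{L^1}\le e^{C\sigma^2}$. Thus $\tilde H=H*\tilde\kappa$ is even and bounded by $e^{C\sigma^2}$.

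For a Gaussian $Y$ with mean $x$ and variance $1/2$,
$$\mathbb E\tilde H(|Y|)=\mathbb E\tilde H(Y)=(H*\kappa_{8\sigma})(x)=H(x).$$
The last equality holds because $\hat\kappa(\xi/(8\sigma))=1$ on $[-4\sigma,4\sigma]$.

**3. From Gaussian to Poisson.** We use the classical representation of a noncentral chi-square law as a Poisson mixture. The density of $|Y|$ on $y\ge0$ is
$$\frac2{\sqrt\pi}e^{-x^2-y^2}\cosh(2xy)=\sum_{n\ge0}\frac{e^{-x^2}x^{2n}}{n!}\,p_n(y),\qquad p_n(y)=\frac{2y^{2n}e^{-y^2}}{\Gamma(n+\frac12)}.$$
Each $p_n$ is a probability density that does not depend on $x$. So
$$\phi_\ell(n)=\int_0^\infty\tilde H(y)\,p_n(y)\,dy$$
is bounded by $e^{C4^\ell}$ and satisfies $\mathbb E\phi_\ell(X)=H(x)$. ∎

## D Proof of Theorem 6

Let $m=\lfloor\log_2K\rfloor$. We use the negative association of the bin counts $n_i$ of independently thrown balls (Dubhashi and Ranjan, 1998). For nonnegative nondecreasing functions $h_i$, it gives $\mathbb E\prod_ih_i(n_i)\le\prod_i\mathbb Eh_i(n_i)$.

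Suppose first that $t\ge\Delta^{-2}$, so $\alpha T/t\le2\rho$. Take the uniform mixture of all $2^m$ slow chains, and reveal all draws from $d$. Let $n_i$ count the draws that land in room $i$. The signs of the unvisited rooms remain independent and uniform. So the success probability is at most
$$\mathbb E\prod_i\big(1-\tfrac12\mathbb 1_{n_i=0}\big)\le\Big(1-\tfrac12(1-2\alpha)(1-4\alpha/t)^{T-1}\Big)^m .$$

Otherwise $\alpha\Delta^2T\le2\rho$. Take the uniform mixture of the $2^m$ fast chains with $q=1$, and use the notation of A.2. Given $I_0,\dots,I_T$, the coordinates of $\theta$ are independent binary testing problems. The $i$-th has KL divergence at most $6\Delta^2n_i$. By the Bretagnolle–Huber inequality, its error probability is at least $\frac14e^{-6\Delta^2n_i}$. Negative association and Jensen's inequality bound the success probability by
$$\big(1-\tfrac14e^{-24\alpha\Delta^2T}\big)^m.$$

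Both bounds are at most $(1-e^{-C\rho})^m$. Since $m\ge\frac12\log_2K$, the theorem follows. ∎
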